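# On the Exact Sample Size Threshold of the Blocked Neural Network Lag Estimator

Claude

*Autonomous unpublished manuscript*

We determine how long a time series must be observed before the lags of a nonlinear additive model can be found. A target series depends on $d$ inputs through smooth bounded links of size $d^{-1/2}$, each with a lag drawn uniformly from $\{1,\dots,A\}$. The inputs form a contractive nonlinear network and may receive feedback from the target. All innovations are Gaussian. For $A\to\infty$, $A=o(d/\log^2d)$, and sample sizes of order $d\log A$, we compute the conditional entropy of the lags, to first order, from the spectra of the individual links. This gives the threshold, with its exact constant, for recovering all but a vanishing fraction of the lags. Exhaustive least squares with a blocked neural network attains it without knowing the links, provided that a slowly growing finite set of blocks approximates them. If the links have a common spectrum, then below the threshold no estimator recovers a positive fraction of the lags.

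## 1 Introduction

Let $Y_t=(y^0_t,\dots,y^d_t)$, $t=1,\dots,N$, be a time series consisting of a target $y^0$ and $d$ inputs, with

$$y^0_t=\frac1{\sqrt d}\sum_{j=1}^d f_j(y^j_{t-l_j})+\epsilon_t,\tag{1.1}$$

$$y^i_t=\sum_{j=0}^d m_{ij}(y^j_{t-l_{ij}})+\xi^i_t,\qquad i=1,\dots,d.\tag{1.2}$$

The innovations $\epsilon_t,\xi^i_t$ are independent $N(0,1)$ variables, all lags lie in $\{1,\dots,A\}$, and the starting values are fixed. We want to find $L=(l_1,\dots,l_d)$.

Sarishvili, Andersson, Franke, and Kroisandt (2006) fit a blocked neural network for each of the $A^d$ lag vectors and keep the best fit. They prove consistency for fixed $d$ and $A$. This leaves open how many observations the search needs, and whether another method needs fewer.

We answer both questions for many inputs and a long lag horizon, when the links are smooth, the input network is contractive, and $L$ is uniformly distributed. Suppose, for instance, that with the feedback removed the series $f_j(y^j_t)$ have a common spectral density $s$. Then the critical sample size is

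$$N^*=\frac{d\log A}{\mathcal C},\qquad \mathcal C=\frac1{4\pi}\int_{-\pi}^{\pi}\log(1+s(\omega))\,d\omega .\tag{1.3}$$

Slightly above $N^*$, the search with suitably quantized blocks finds almost all lags. Slightly below it, no method finds a positive fraction, even if the rest of the system is known. The dependence between the inputs and the feedback do not enter the formula. Theorem 2 covers unequal spectra.

Earlier work on dynamic models gives consistency or bounds without exact constants. See Huang and Yang (2004), Yang, Yu, Wang, and Zhao (2018), and Zhou and Raskutti (2019) for additive autoregressions, and Bento, Ibrahimi, and Montanari (2011) and Boussard, Debouchage, and Saulus (2026) for continuous time.

The closest exact results concern regression designs with independent entries. Choosing one lag per input resembles a sparse superposition code, for which least squares attains the Shannon capacity (Joseph & Barron, 2012). Thresholds given by a maximum over subsets appear in Jin, Kim, and Rao (2011), and an all-or-nothing transition in Reeves, Xu, and Zadik (2019). In our problem the regressors are shifts of dependent, non-Gaussian series that react to the response. We therefore replace the random coding argument by an interpolation based on integration by parts over the whole trajectory.

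## 2 The Lag-Dependent Model with Many Inputs

Limits are taken as $d\to\infty$, and the whole system may change with $d$. The positive constants $C,c$ do not depend on $d$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_*=\max(\|f\|_\infty,\|f'\|_\infty,\|f''\|_\infty)$. The interaction between the inputs is the map

$$\Gamma(x)^i_t=\sum_{j=1}^d m_{ij}(x^j_{t-l_{ij}}),\qquad 1\le i\le d,\ t\in\mathbb Z .$$

**Assumption 1.** All links are twice continuously differentiable, and there are constants $K$ and $\kappa<1$ such that:

1. $\|f_j\|_*\le K$ for $j\ge1$, and $\sum_{i=1}^d\|m_{ij}\|_*^2\le K^2$ for $j\ge0$.
2. $\|\Gamma(x)-\Gamma(x')\|\le\kappa\|x-x'\|$ whenever $x$ and $x'$ differ in finitely many entries.

**Remark 1.** The input network may be sparse or fully connected. Since $K$ is arbitrary, the loop through the target need not be contractive.

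**Assumption 2.** $L$ is uniform on $\{1,\dots,A\}^d$ and independent of the innovations. The links, the other lags, and the starting values are deterministic. Moreover, $A\to\infty$, $A=o(d/\log^2d)$, and $N/(d\log A)$ is bounded away from $0$ and $\infty$.

Put $\Psi_0=0$ and $\Psi_{k+1}(z)=\Gamma(\Psi_k(z))+z$. By contraction, $\Psi_k(\xi)$ converges in mean square to the stationary solution $x$ of $x=\Gamma(x)+\xi$. This is the input process without feedback. For $U\subseteq\{1,\dots,d\}$, define

$$\mathcal C(U)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac1d\sum_{j\in U}s_j(\omega)\Big)d\omega,$$

where $s_j$ is the spectral density of $f_j(x^j_t)$, normalized so that its average over $\omega$ is the variance. For $n>0$ let

$$\Delta_n=\max_U\{|U|\log A-n\,\mathcal C(U)\},$$

and let $U_n$ be any maximizing set. The empty set is allowed.

A blocked network with parameter $\theta=(b_0,\tilde f_1,\dots,\tilde f_d,\tilde L)$ has output

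$$g_t(\theta)=b_0+\frac1{\sqrt d}\sum_{j=1}^d\tilde f_j(y^j_{t-\tilde l_j}),\qquad \tilde f_j\in\mathcal F .$$

Let $t_0=\lceil d/\log d\rceil$. The estimator $\hat\theta$ minimizes $\sum_{t_0<t\le N}(y^0_t-g_t(\theta))^2$, and $\hat L$ is its lag vector.

**Assumption 3.** The set $\mathcal F$ of blocks is finite, with $\log|\mathcal F|=o(\log A)$. Its members satisfy $\|f\|_*\le K$, and $\max_j\min_{f\in\mathcal F}\|f'-f_j'\|_\infty\to0$.

**Remark 2.** Slowly refining nets provide such a set for any fixed class of links that is bounded in $\|\cdot\|_*$ and totally bounded for $\|f'\|_\infty$. One example is the class of all sigmoid blocks $\sum_k\alpha_k\tanh(\gamma_kx+b_k)$, with any number of neurons, in which $\sum_k|\alpha_k|$, $|\gamma_k|$, and $|b_k|$ are bounded by a constant.

## 3 The Threshold for the Lag-Dependent Model

We first compute the uncertainty about $L$ that remains after observing the record $\mathcal D=(Y_1,\dots,Y_N)$. We then translate it into statements about estimators.

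### 3.1 Conditional Entropy of the Lag Vector

We use artificial side observations $Z=(Z_1,\dots,Z_d)$. Given $L$, they are independent of each other and of the innovations, with $Z_j\sim N(\sqrt{\lambda_j}\,e_{l_j},I_A)$. Here $e_l$ is the $l$th unit vector.

**Theorem 1.** *Under assumptions 1 and 2,*

$$H(L\mid\mathcal D)=\Delta_N+o(N).$$

*Moreover, if $\vartheta\in(0,1]$ is fixed and every $\lambda_j$ equals $\lambda_0=2(1-\vartheta)\log A$, then*

$$H(L\mid\mathcal D,Z)\le\max_U\{\vartheta|U|\log A-N\mathcal C(U)\}+o(N).\tag{3.1}$$

The theorem follows from lemmas 2 and 3 below, for which we need some preparation.

*Finite memory.* Let $\nu$ be the least integer with $\kappa^\nu\le d^{-3}$. Put $\Psi=\Psi_\nu$ and $M=(\nu+1)A$. Then $M\log d=o(d)$, so that $M\le t_0$ for large $d$. The map $\Psi$ is $(1-\kappa)^{-1}$-Lipschitz and has memory less than $\nu A$.

For a path $z$ of the target, let $\beta(z)^i_t=m_{i0}(z_{t-l_{i0}})$. The map $\beta$ is $K$-Lipschitz, and $\|\beta(z)_t\|\le K$. Let $y$ denote the array of inputs. Its entries, and those of $x$, have mean square at most $Cd^2$. Applying the contraction $\nu$ times gives, over the times $t_0-A<t\le N$,

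$$E\|y-\Psi(\xi+\beta(y^0))\|^2+E\|x-\Psi(\xi)\|^2\le CNd^{-3},\qquad E\|y-\Psi(\xi)\|^2\le CN.\tag{3.2}$$

*Integration by parts.* For these times, put $X_{jt}=f_j(\Psi(\xi)^j_t)-Ef_j(\Psi(\xi)^j_t)$, and let $G(\xi)$ be the Jacobian of $X$. With an independent copy $\xi'$, define

$$B(\xi)=\int_0^1E\big[G(u\xi+\sqrt{1-u^2}\,\xi')\mid\xi\big]\,du\;G(\xi)^\top .$$

The Gaussian covariance identity (see Chatterjee, 2009) gives, for smooth $\varphi$,

$$E[X\varphi(X)]=E[B\,\nabla\varphi(X)].\tag{3.3}$$

In particular, $EB=\operatorname{Cov}X$. Entries of $B$ whose times differ by more than $M$ vanish, and

$$\|B\|\le C,\qquad\|B(\xi)-B(\xi')\|_F\le C\|\xi-\xi'\|.\tag{3.4}$$

Indeed, assumption 1 gives $\|\nabla\Gamma\|\le\kappa$ and $\|\nabla\Gamma(x)-\nabla\Gamma(x')\|_F\le K\|x-x'\|$. Induction on $\nabla\Psi_{k+1}=\nabla\Gamma(\Psi_k)\nabla\Psi_k+I$ yields both bounds for $\nabla\Psi_k$, uniformly in $k$. They pass to $G$ and then to $B$.

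*Shifts.* Define $(S_{jl}X)_t=d^{-1/2}X_{j,t-l}$ for $t_0<t\le N$. The matrix $\Sigma_j=\operatorname{Cov}(S_{jl}X)$ does not depend on $l$, and $\|\Sigma_j\|\le C/d$. Uniformly in $U$,

$$\tfrac12\log\det\Big(I+\sum_{j\in U}\Sigma_j\Big)=N\mathcal C(U)+o(N).\tag{3.5}$$

To see this, note that the sum is a Toeplitz matrix. Its symbol is a trigonometric polynomial of degree at most $M$ with values in $[0,C]$. By equation 3.2, the symbol is within $o(1)$ of $d^{-1}\sum_Us_j$ in $L^1$. Passing to the circulant matrix is a perturbation of rank at most $2M$, which changes the left side by $O(M)$. The resulting Riemann sum has error $O(M)$ by Bernstein's derivative inequality.

Finally, if $V_1,\dots,V_k$ are sub-Gaussian about their means with variance parameter $\sigma^2$, then

$$E\max_iV_i^2\le2\max_iEV_i^2+C\sigma^2\log(2k).\tag{3.6}$$

The first lemma shows that random lags remove the dependence between the inputs, simultaneously for all subsets of inputs.

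**Lemma 1.** *For $a,b\in[0,1]^d$, let*

$$S=\sum_ja_jS_{j,l_j},\qquad\tau_{jl}=S_{jl}BS^\top,\qquad T_b=\sum_jb_j(\tau_{j,l_j}-a_j\Sigma_j).$$

*Uniformly in $a$, we have $E\sup_b\|T_b\|_F^2=o(N)$ and $E\sup_b\|T_b\epsilon\|^2=o(N)$.*

**Proof.** By convexity, it suffices to consider $b\in\{0,1\}^d$. Write $S_j=S_{j,l_j}$, and note that $\|\sum_jb_jS_j\|\le1$ for every $b\in[0,1]^d$.

The diagonal part of $T_b$ is $\sum_jb_ja_j(S_jBS_j^\top-\Sigma_j)$. Given $L$, it is centered and has $O(NM)$ nonzero entries. By equation 3.4 and the Cauchy–Schwarz inequality over $j$, it is $Cd^{-1/2}$-Lipschitz in $\xi$ for the Frobenius norm. Each entry therefore has variance at most $C/d$. By Gaussian concentration and equation 3.6, its maximal squared norm has expectation at most $CNM/d+C=o(N)$.

The off-diagonal part is the average, over a uniform random subset $J$ of the inputs, of $4PW$, where

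$$P=\sum_{j\in J}b_jS_j,\qquad W=B\sum_{k\notin J}a_kS_k^\top .$$

Fix $J$, $\xi$, and the lags outside $J$. Then $W$ is fixed, and $\|WW^\top\|_F\le C\sqrt N$. Choose $b$, as a function of the remaining lags, to maximize $\|PW\|_F$. Let $P'$ be an independent copy of the resulting $P$. Then

$$E\|PW\|_F^2=\operatorname{tr}\big(E[P^\top P]\,WW^\top\big)\le C\sqrt N\,\big(E\|PP'^\top\|_F^2\big)^{1/2}.$$

Whatever $b$ is, the entry $(t,t')$ of $PP'^\top$ lies between $0$ and $d^{-1}\#\{j\in J:l_j-l_j'=t-t'\}$. Hence

$$E\|PP'^\top\|_F^2\le\frac N{d^2}\sum_{j,k\in J}\Pr(l_j-l'_j=l_k-l'_k)\le N\Big(\frac1d+\frac1A\Big).$$

This proves the first claim. Since $\|T_b\|\le C$ and $\epsilon$ is independent of $(\xi,L)$, equation 3.6 gives the second, with an additional term $Cd=o(N)$. ∎

Now consider the observation $\tilde y=SX+\epsilon$, which has no feedback, and put $\mathcal H(a,\lambda)=H(L\mid\xi,\tilde y,Z)$.

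**Lemma 2.** *We have $\mathcal H(\mathbf1,0)\ge\Delta_N-o(N)$, and $\mathcal H(\mathbf1,\lambda_0\mathbf1)$ is bounded above by the right side of equation 3.1.*

**Proof.** For the lower bound, reveal the lags outside $U=U_N$. This amounts to taking $a=\mathbf 1_U$. Gaussian vectors maximize entropy, so the information in $\tilde y$ is then at most $\frac12\log\det(I+\operatorname{Cov}(SX))$. Here $\operatorname{Cov}(SX)=\sum_U\Sigma_j+ET_a$. By lemma 1 and equation 3.5, this bound equals $N\mathcal C(U)+o(N)$.

For the upper bound, we gradually exchange $\tilde y$ for side observations, in the spirit of Barbier and Macris (2019).

*Step 1: Derivatives.* Let $\mu_j$ be the posterior distribution of $l_j$ given $(\xi,\tilde y,Z)$. Put $p_j=\|\mu_j\|^2$ and $r=E[\epsilon\mid\xi,\tilde y,Z]$. The derivative formulas for Gaussian channels (Palomar & Verdú, 2006) read

$$-\partial_{\lambda_j}\mathcal H=\tfrac12E(1-p_j),\qquad-\partial_{a_j}\mathcal H=E\langle S_{j,l_j}X,r\rangle .\tag{3.7}$$

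Write the last expectation as an integral over $\tilde y$, and apply equation 3.3 with $(L,\tilde y,Z)$ fixed. The logarithmic gradient of the likelihood with respect to $X$ is $S^\top\epsilon$. Let $L'$ be an independent posterior draw, with corresponding $S'$, $\tau'$, and $\epsilon'=\tilde y-S'X$. The Jacobian of $r$ with respect to $X$ is the posterior mean of $-S'+(\epsilon'-r)\epsilon'^\top S'$. Thus

$$-\partial_{a_j}\mathcal H=E\big[r^\top\tau_{j,l_j}\epsilon-r^\top\tau'_{j,l_j}\epsilon'+\epsilon'^\top\tau'_{j,l_j}\epsilon'-\operatorname{tr}\tau'_{j,l_j}\big].$$

Exchange $L$ and $L'$ in the last three terms. With $w_j=\mu_j-p_je_{l_j}$, we obtain

$$-\partial_{a_j}\mathcal H=E\big[(1-p_j)\,r^\top\tau_{j,l_j}\epsilon\big]-E\sum_lw_j(l)\,r^\top\tau_{jl}\epsilon+E\sum_l\mu_j(l)\big(\epsilon^\top\tau_{jl}\epsilon-\operatorname{tr}\tau_{jl}\big).\tag{3.8}$$

*Step 2: The two error terms.* The matrices $\tau_{jl}$ are independent of $\epsilon$. By the exponential tails of Gaussian quadratic forms, the last term is at most $C\log A\;E\max_l\|\tau_{jl}\|_F$ in absolute value. Also,

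$$\sum_j\max_l\|\tau_{jl}\|_F\le\|BS^\top\|_F\le C\sqrt N .$$

These terms therefore sum to $o(N)$.

For the middle term, let hats denote Fourier transforms, and let integrals be averages over frequencies. We have $|\hat w_j|\le2$ and $E\|w_j\|^2=Ep_j(1-p_j)$. Jensen's inequality gives $E|\hat r|^4\le E|\hat\epsilon|^4\le3N^2$. Therefore

$$E\Big\|\sum_lw_j(l)S_{jl}^\top r\Big\|^2=\frac1dE\int|\hat w_j|^2|\hat r|^2\le\frac{CN}d\big(Ep_j(1-p_j)\big)^{1/2}.$$

The arrays on the left have disjoint supports for different $j$, and $E\|BS^\top\epsilon\|^2\le CN$. So the absolute values of the middle terms sum to at most $CN\zeta^{1/4}$, where $\zeta=d^{-1}\sum_jEp_j(1-p_j)$.

*Step 3: The main term.* Sum equation 3.8 with weights $b_j\in[0,1]$. Lemma 1, applied to the random weights $b_j(1-p_j)$, lets us replace $\tau_{j,l_j}$ by $a_j\Sigma_j$ at total cost $o(N)$. Conditioning on the observations then replaces $\epsilon$ by $r$.

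Put $\Omega=(I+\sum_ka_k^2\Sigma_k)^{-1}$. Since $\Sigma_j$ is positive semidefinite,

$$r^\top\Sigma_jr\ge E\big[2\epsilon^\top\Sigma_j\Omega\tilde y-\tilde y^\top\Omega\Sigma_j\Omega\tilde y\mid\xi,\tilde y,Z\big].$$

Given $L$, the quadratic form inside the expectation has variance $O(N/d^2)$ by the Gaussian Poincaré inequality. Its mean given $L$ is $\operatorname{tr}(\Sigma_j\Omega)-\operatorname{tr}(\Omega\Sigma_j\Omega\,E[T_a\mid L])$. By lemma 1, the form is thus within $o(N/d)$ of $\operatorname{tr}(\Sigma_j\Omega)$ in $L^1$. We conclude that, uniformly in $a$, $b$, and $\lambda$,

$$-\sum_jb_j\,\partial_{a_j}\mathcal H\ge\sum_jb_ja_j\operatorname{tr}(\Sigma_j\Omega)\,E(1-p_j)-CN\zeta^{1/4}-o(N).\tag{3.9}$$

*Step 4: Making $\zeta$ small.* Add the same number $\eta$ to all $\lambda_j$. The derivative of $\sum_jEp_j$ in $\eta$ is the expected squared Frobenius norm of the posterior covariance of $(e_{l_1},\dots,e_{l_d})$ (see El Alaoui & Montanari, 2022). The $j$th diagonal block of this covariance has squared norm

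$$p_j-2\sum_l\mu_j(l)^3+p_j^2\ge p_j(1-\sqrt{p_j})^2\ge\tfrac14p_j^2(1-p_j)^2 .$$

Since $\sum_jEp_j\le d$, we get $\int_0^\infty\zeta^2d\eta\le4$. The average of $\zeta^{1/4}$ over $0\le\eta\le\sqrt{\log A}$ is therefore $o(1)$, uniformly in $a$ and $\lambda$.

*Step 5: Interpolation.* Fix an integer $k$ and offsets $u_j\in[0,k]$. For $0\le u\le k+1$, put

$$a_j(u)=\min\{1,(u-u_j)_+\},\qquad\lambda_j(u)=\lambda_0+\eta+\int_u^{k+1}2a_j\dot a_j\operatorname{tr}(\Sigma_j\Omega).$$

Let $\Lambda_j\in[0,CN/d]$ be the value of the integral at $u=0$. By equations 3.7 and 3.9 with $b=\dot a$, we have $d\mathcal H/du\le CN\zeta^{1/4}+o(N)$. Integrate over $u$ and average over $\eta$. Removing $\eta$ at the endpoint costs at most $d\eta/2=o(N)$, so

$$\mathcal H(\mathbf1,\lambda_0\mathbf1)\le\mathcal H(0,\lambda_0\mathbf 1+\Lambda)+o(N).$$

On the right, the lags are observed separately. For a single side observation of strength $\lambda$, Jensen's inequality bounds the conditional entropy by $E\log(1+Ae^{-V})$, where $V\sim N(\lambda/2,\lambda)$. By monotonicity we may assume $\lambda\le2\log A$, so this entropy is at most $(\log A-\lambda/2)_++C\sqrt{\log A}$. With $\Lambda^*=2\vartheta\log A$, we obtain

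$$\mathcal H(\mathbf1,\lambda_0\mathbf1)\le\tfrac12\sum_j(\Lambda^*-\Lambda_j)_++o(N).\tag{3.10}$$

*Step 6: Choice of the offsets.* This step is a form of rate splitting (Rimoldi & Urbanke, 1996). The $\Lambda_j$ are continuous in the offsets. By Brouwer's theorem, the map that sends each $u_j$ to the projection of $u_j+\Lambda_j-\Lambda^*$ onto $[0,k]$ has a fixed point. At this point, $\Lambda_j\le\Lambda^*$ if $u_j<k$, and $\Lambda_j\ge\Lambda^*$ if $u_j>0$.

Choose $i\in\{0,\dots,k-1\}$ such that at most $d/k$ offsets lie in $(i,i+1]$. Let $U=\{j:u_j\le i\}$. The sum in equation 3.10 equals $\sum_U(\Lambda^*-\Lambda_j)$.

The integrands in step 5 add up to the derivative of $\log\det\Omega^{-1}$. At $u=i+1$, we have $a_j=1$ for all $j\in U$, and $a_j>0$ for at most $d/k$ other inputs. Hence

$$\sum_{j\in U}\Lambda_j\ge\log\det\Big(I+\sum_{j\in U}\Sigma_j\Big)-\frac{CN}k .$$

Insert this and equation 3.5 into equation 3.10. Let $d\to\infty$ and then $k\to\infty$. ∎

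It remains to restore the feedback.

**Lemma 3.** *With $\lambda=\lambda_0\mathbf 1$, we have $H(L\mid\mathcal D,Z)=\mathcal H(\mathbf1,\lambda_0\mathbf1)+o(N)$.*

**Proof.** Take $a=\mathbf1$ and $\bar S=ES$. For a path $z$ of the target, let

$$v(z)_{jt}=f_j(\Psi(\xi+\beta(z))^j_t)-f_j(\Psi(\xi)^j_t).$$

For $t>t_0$, define

$$y^*_t=y^0_t-d^{-1/2}\sum_jEf_j(\Psi(\xi)^j_t)-(\bar Sv(y^0))_t .$$

Then $y^*=\tilde y+\rho$, where by equation 3.2 the vector $\rho$ equals $(S-\bar S)v(y^0)$ up to an error of mean square $o(N)$. We claim that $E\|\rho\|^2=o(N)$.

Consider a block of at most $M$ consecutive times. On this block, $(S-\bar S)v(z)$ depends on at most $2M$ coordinates of $z$ and is $C$-Lipschitz in them. The entries of $v(z)$ involved have squared norm at most $CM$, for every $z$.

For fixed $(\xi,z)$, the block is a sum of $d$ independent centered vectors, one for each lag. By the bounded differences inequality, its norm is sub-Gaussian, with variance parameter and mean square at most $CM/d$. Apply equation 3.6 to a grid of mesh $1/d$ in $[-d,d]^{2M}$. The supremum of the squared norm over this cube then has expectation at most $CM^2\log d/d=o(M)$. The target leaves the cube with probability $o(1)$. Summing over the blocks proves the claim.

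The record is equivalent to $(\xi,y^0)$. With $h$ denoting differential entropy,

$$H(L\mid\mathcal D,Z)=H(L\mid Z)-h(y^0\mid\xi,Z)+\tfrac N2\log2\pi e .$$

The analogous identity holds for $\tilde y$, so it suffices to compare $h(y^0\mid\xi,Z)$ with $h(\tilde y\mid\xi,Z)$.

Given $\xi$, the map $y^0\mapsto(y^0_1,\dots,y^0_{t_0},y^*)$ is triangular with unit Jacobian. Compare the law of its image with that of $t_0$ independent $N(0,d)$ variables followed by $\tilde y$. Given $(L,\xi,Z)$, the sequence $\rho$ is predictable. The expected relative entropy is therefore $O(t_0\log d)+\frac12E\|\rho\|^2=o(N)$, and averaging out $L$ cannot increase it. If $q$ is the density of $\tilde y$ given $(\xi,Z)$, it follows that

$$h(y^0\mid\xi,Z)=-E\log q(y^*)+o(N).$$

We finish by a continuity argument (compare Polyanskiy & Wu, 2016). Write $q=(2\pi)^{-(N-t_0)/2}e^{-\psi^2/2}$ with $\psi\ge0$. The posterior mean of $e^{\|\epsilon\|^2/2}$ is $e^{\psi^2/2}$, and $\nabla\log q=-r$. Jensen's inequality gives $\|\nabla\log q\|\le\psi$, as in Jiang and Zhang (2009). Thus $\psi$ is 1-Lipschitz.

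Also $E\psi(\tilde y)^2\le N+2d\log A\le CN$. Hence $E\psi(\tilde y+\rho)^2-E\psi(\tilde y)^2=o(N)$, which proves the lemma and theorem 1. ∎

### 3.2 Optimality of the Lag Estimator $\hat L$

**Theorem 2.** *Let assumptions 1 and 2 hold, and fix $\delta\in(0,1)$.*

1. *For every estimator of $L$, the expected number of wrong lags is at least $|U_{(1+\delta)N}|-o(d)$. This holds even if all links and all other lags are known.*
2. *If assumption 3 holds and $|U_{(1-\delta)N}|=o(d)$, then the fraction of wrong lags in $\hat L$ tends to zero in probability.*

For part 2, we need to know that a fixed network with many wrong lags forecasts badly, except with exponentially small probability. Put

$$N_1=\lceil(1-\delta)N\rceil,\qquad\mathcal T=\{N_1+A+1,\dots,N\},\qquad n=|\mathcal T|.$$

For constants $\alpha,c_0>0$, let $\mathcal G$ be the event that all but at most $\alpha d/2$ inputs satisfy

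$$\frac1n\sum_{t\in\mathcal T}f_j'(y^j_{t-l_j})^2\ge c_0 .\tag{3.11}$$

**Lemma 4.** *Condition on $L$ and $Y_1,\dots,Y_{N_1}$, and let $\theta$ be a fixed network with blocks in $\mathcal F$ and at least $\alpha d$ wrong lags. Put $D_t=y^0_t-\epsilon_t-g_t(\theta)$ for $t\in\mathcal T$. There is $c>0$, independent of $\theta$ and of the conditioning, such that for large $d$,*

$$\Pr(\mathcal G,\ \|D\|^2\le cn)\le e^{-cn}.$$

**Proof.** We deform the trajectory in two opposite directions, a device from statistical mechanics (Pfister, 1981). The remaining trajectory $Y$ has density proportional to $e^{-\|I(Y)\|^2/2}$, where $I(Y)$ is the array of all its innovations.

Let $J$ be the set of inputs with wrong lags. For a small constant $h$ and $\sigma\in\{\pm1\}^{\mathcal T}$, let $\Phi_\sigma$ add

$$h\sigma_td^{-1/2}f_j'(y^j_{t-l_j})$$

to the coordinate $y^j_{t-l_j}$, for each $j\in J$ and $t\in\mathcal T$. For large $d$, this is a diffeomorphism.

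By Taylor's formula, with $Y'=\Phi_\sigma Y$,

$$D(Y')=D(Y)+hQ(Y')\sigma+O(d^{-1/2})\quad\text{in each coordinate}.$$

Here $Q_{tt}=d^{-1}\sum_{j\in J}f_j'(y^j_{t-l_j})^2$. In addition, each $j\in J$ contributes $-d^{-1}(\tilde f_j'f_j')(y^j_{t-\tilde l_j})$ to the entry $(t,t+l_j-\tilde l_j)$, when that entry exists. These entries are off the diagonal. Absolute row and column sums are bounded, so $\|Q\|\le C$. For $Y\in\mathcal G$, we have $\operatorname{tr}Q(Y')\ge c_1n$ with $c_1=\alpha c_0/4$, and hence $\|Q(Y')\|_F\ge c_1\sqrt n$.

For uniform $\sigma$, any matrix $Q$, and any vector $z$, Rudelson and Vershynin (2013, corollary 2.4) prove

$$\Pr\big(\|Q\sigma-z\|<\tfrac12\|Q\|_F\big)\le2\exp\big(-c\|Q\|_F^2/\|Q\|^2\big).$$

Let $\mathcal B\subseteq\mathcal G\cap\{\|D\|\le hc_1\sqrt n/4\}$. Each point $Y'$ then belongs to $\Phi_\sigma\mathcal B$ for at most a fraction $2e^{-c_2n}$ of the vectors $\sigma$, where $c_2$ does not depend on $h$. Thus

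$$E_\sigma\Pr(\Phi_\sigma\mathcal B)\le2e^{-c_2n}.\tag{3.12}$$

For a bound in the other direction, let $I^\pm=I(\Phi_{\pm\sigma}Y)-I(Y)$. Assumption 1 gives $\|I^\pm\|^2\le Ch^2n$. The array $I^++I^-$ consists of sums of symmetric second differences of the links. It does not depend on $\sigma$, and it is predictable. Its entries in equation $i$ are bounded by $Ch^2d^{-1}\sum_{j\ge1}\|m_{ij}''\|_\infty$, where $m_{0j}=d^{-1/2}f_j$. Its squared norm is therefore at most $Ch^4n$. By the exponential martingale inequality,

$$\langle I(Y),I^++I^-\rangle\le h^2n$$

except with probability $e^{-cn}$. Take $\mathcal B$ to be the part of $\mathcal G\cap\{\|D\|\le hc_1\sqrt n/4\}$ on which this inequality holds.

The Jacobians of $\Phi_\sigma$ and $\Phi_{-\sigma}$ have product at least $e^{-Ch^2n}$. A change of variables and the inequality between arithmetic and geometric means now give

$$\tfrac12\big[\Pr(\Phi_\sigma\mathcal B)+\Pr(\Phi_{-\sigma}\mathcal B)\big]\ge e^{-Ch^2n}\Pr(\mathcal B).$$

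Choose $h$ with $Ch^2\le c_2/2$ and compare with equation 3.12. ∎

**Proof of Theorem 2.** For part 1, take $\vartheta=1/(1+\delta)$. The set $U=U_{(1+\delta)N}$ attains the maximum in equation 3.1, so theorem 1 gives

$$I(L;Z\mid\mathcal D)\ge(1-\vartheta)|U|\log A-o(N).$$

Let $J$ be the set of lags that the estimator gets wrong. Revealing $J$ costs at most $d\log2$ nats. The lags outside $J$ are then known, and each remaining $Z_j$ carries at most $\lambda_0/2$ nats. Hence

$$I(L;Z\mid\mathcal D)\le d\log2+(1-\vartheta)\log A\cdot E|J|,$$

which proves part 1. We prove part 2 in three steps.

*Step 1: The fitted network has small residuals.* Let $R_1$ and $R_2$ be the residual sums of squares over $(t_0,N_1]$ and $(N_1,N]$, and let $n_1,n_2$ be the lengths of these intervals.

Consider the network with the true lags and the approximating blocks of assumption 3. Choose its intercept so that its approximation error is centered when the inputs are $\Psi(\xi)$. By the Poincaré inequality and equation 3.2, its total squared approximation error on the actual inputs has mean $o(N)$. Hence

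$$R_1(\hat\theta)+R_2(\hat\theta)\le N+o_P(N).\tag{3.13}$$

With probability tending to one, the fitted intercept lies in $[-d,d]$. Rounding it to a multiple of $1/d$ preserves equation 3.13. We may therefore assume that $\hat\theta$ lies in a fixed set $\Theta$ with $\log|\Theta|=d\log A+o(N)$.

*Step 2: The fitted network lies in a short list.* The hypothesis gives $\Delta_{N_1}=o(N)$. Let $N'$ be $N_1$ or $N$. Let $\pi_L$ be the product of the conditional densities of $y^0_1,\dots,y^0_{N'}$ given the past, and let $\bar\pi=A^{-d}\sum_L\pi_L$.

The posterior probability of the true lag vector is $\pi_L/(A^d\bar\pi)$. By theorem 1, it equals $e^{-o_P(N)}$. Thus

$$\bar\pi=A^{-d}(2\pi e)^{-N'/2}e^{o_P(N)}.$$

Any mixture $\pi'$ of products of conditional densities satisfies $E(\pi'/\bar\pi)=1$. Use the $N(0,d)$ density for $t\le t_0$. Afterward, use the $N(g_t(\theta),1/u_t)$ density with deterministic $u_t\in[\frac12,1]$, and mix uniformly over $\Theta$. Markov's inequality yields

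$$\sum_{\theta\in\Theta}\ \prod_{t_0<t\le N'}u_t^{1/2}e^{-u_t(y^0_t-g_t(\theta))^2/2}\le e^{-N'/2+o_P(N)}.\tag{3.14}$$

First take $N'=N$, with $u_t=1-u$ on the $k$th interval and $u_t=1$ on the other. Keep only the term $\hat\theta$. With equation 3.13, this gives

$$uR_k(\hat\theta)\le-n_k\log(1-u)+o_P(N).$$

Since $u>0$ can be arbitrarily small, there is a deterministic sequence $\eta_d\to0$ such that, with probability tending to one,

$$R_k(\hat\theta)\le n_k+\eta_dN,\qquad k=1,2.\tag{3.15}$$

Next take $N'=N_1$ and $u_t=1$. Equation 3.14 shows that the list $\mathcal L=\{\theta\in\Theta:R_1(\theta)\le n_1+\eta_dN\}$ has $e^{o_P(N)}$ members. This list is determined at time $N_1$.

*Step 3: Wrong members of the list are rejected.* Fix $\alpha>0$. We first show that $\Pr(\mathcal G)\to1$ for a suitable $c_0$.

The set $U=\{j:\operatorname{Var}f_j(x^j_t)\le d\log A/N\}$ satisfies $N_1\mathcal C(U)\le\frac12|U|\log A$. Hence $|U|\log A\le2\Delta_{N_1}$, and $|U|=o(d)$. For $j\notin U$, equation 3.2 and the Poincaré inequality give $Ef_j'(\Psi(\xi)^j_t)^2\ge2c_0$ for some constant $c_0>0$.

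With $\Psi(\xi)$ in place of $y$, the average in equation 3.11 has variance $O(M/N)$. By equation 3.2, returning to $y$ changes it by $O(d^{-1/2})$ in $L^1$, on average over $j$. Markov's inequality gives $\Pr(\mathcal G)\to1$.

Now condition as in lemma 4, and let $\theta\in\mathcal L$ have at least $\alpha d$ wrong lags. Extend $D$ to the whole second interval. There,

$$R_2(\theta)=\|\epsilon\|^2+2\langle\epsilon,D\rangle+\|D\|^2 .$$

Since $D$ is predictable, $2\langle\epsilon,D\rangle\ge-\frac12\|D\|^2-4z$ except with probability $e^{-z}$. Take $z$ to be a small multiple of $N$. By lemma 4, the event $\mathcal G\cap\{R_2(\theta)\le\|\epsilon\|^2+cN\}$ has conditional probability at most $e^{-cN}$.

Take a union bound over $\mathcal L$, and use $\|\epsilon\|^2=n_2+o_P(N)$. With probability tending to one, no such $\theta$ satisfies equation 3.15. Hence $\hat L$ has fewer than $\alpha d$ wrong lags with probability tending to one. ∎

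**Corollary 1.** *Let assumptions 1, 2, and 3 hold. Suppose that $d^{-1}\sum_j\int|s_j-s|\to0$ for a fixed nonzero spectral density $s$. Define $N^*$ by equation 1.3, and fix $\delta>0$. If $N\le(1-\delta)N^*$, then every estimator finds only $o(d)$ lags in expectation. If $N\ge(1+\delta)N^*$, then $\hat L$ finds all but $o_P(d)$ lags.*

**Proof.** By concavity of the logarithm, $\mathcal C(U)\ge\mathcal C\,|U|/d-o(1)$ uniformly in $U$. For the full set, $\mathcal C(U)=\mathcal C+o(1)$. Let $n$ be of order $d\log A$. Comparison with the full set gives $|U_n|=d-o(d)$ if $\limsup n/N^*<1$. Comparison with the empty set gives $|U_n|=o(d)$ if $\liminf n/N^*>1$. Now apply theorem 2 with a smaller $\delta$. ∎

**Remark 3.** Without feedback, lemma 1 shows that the stationary target has asymptotic spectral density $1+s$. By Kolmogorov's formula, $2\mathcal C$ is then the limit of the logarithmic ratio of two error variances: that of the best linear forecast from the target's own past, and that of the best forecast from the whole past. This is a Granger causality measure of the type introduced by Geweke (1982). Corollary 1 gives it an operational meaning: the required sample size is twice the entropy of the lag vector divided by this measure.

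## 4 Examples

**A chain of inputs.** Let $m_{i,i-1}=\kappa\tanh$ for $i\ge2$, with arbitrary lags, and let there be no other links between inputs. Allow any feedback that satisfies assumption 1, and let all $f_j$ equal one fixed nonconstant link $f$.

Each $x^j$ is then an i.i.d. sequence in time, although different inputs are dependent. As $j$ grows, its marginal law converges to the invariant law of the Markov chain $z\mapsto\kappa\tanh z+N(0,1)$. Let $q$ be the variance of $f$ under this law. Corollary 1 gives

$$N^*=\frac{2d\log A}{\log(1+q)}.\tag{4.1}$$

The signal-to-noise ratio $q$ can be arbitrarily large.

**A fully connected network.** Let

$$y^i_t=\frac\gamma{\sqrt d}\sum_{j\ne i}\sigma_{ij}\tanh(y^j_{t-l_{ij}})+\xi^i_t,\qquad i=0,\dots,d,$$

with independent uniform signs $\sigma_{ij}$ and independent uniform lags. We claim that, for every sufficiently small fixed $\gamma>0$, equation 4.1 is the all-or-nothing threshold for the entire set of $d(d+1)$ lags. Here $q$ is the unique solution of

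$$q=\gamma^2E\tanh^2\big(\sqrt{1+q}\,V\big),\qquad V\sim N(0,1).$$

The standard norm bound for random sign matrices, applied on a grid of $d^2$ frequencies, gives $\sup_\omega\|(\sigma_{ij}e^{\mathrm i\omega l_{ij}})\|\le C\sqrt d$ with probability tending to one. On this event, assumption 1 holds for small $\gamma$, whichever component is the target. By symmetry and corollary 1, it remains to show that the spectra approach the constant $q$.

Consider the stationary subnetwork on $k=d-O(1)$ components. Let $s$ be the spectral density of $\gamma\tanh$ of one component. Let $e_k$ be the expectation of $(2\pi)^{-1}\int(s-q)^2$, restricted to the norm event for this subnetwork.

Treat this component as the target $y^0$ of the others. All means vanish, because $\tanh$ is odd. The random signs center the summands of $Sv(z)$. The grid argument in lemma 3, which is uniform in the target path and the starting values, therefore gives $E\|y^0-\tilde y\|^2=o(N)$.

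Given the signs and lags, $\tilde y$ satisfies equation 3.3 with the matrix $I+SBS^\top$. By lemma 1, this matrix has mean squared Frobenius distance at most $2Ne_{k-1}+o(N)$ from $(1+q)I$. Ledoux, Nourdin, and Peccati (2015, proposition 3.1) show that a centered vector satisfying equation 3.3 with a matrix $\tau$ has squared quadratic Wasserstein distance at most $E\|\tau-I\|_F^2$ from $N(0,I)$. After rescaling, we can thus couple $y^0$ with Gaussian white noise $w$ of variance $1+q$ so that

$$E\|y^0-w\|^2\le4Ne_{k-1}+o(N).$$

The covariance matrices of $\gamma\tanh y^0$ and $\gamma\tanh w$ have norms at most $C\gamma^2$, and the second equals $qI$. By the Cauchy–Schwarz inequality, their expected squared Frobenius distance is at most $C\gamma^4E\|y^0-w\|^2$. By equation 3.2 and $M=o(N)$, it also equals $Ne_k+o(N)$. Hence

$$e_k\le C\gamma^4e_{k-1}+o(1).$$

The $e_k$ are bounded. If $C\gamma^4<1$, iterating any fixed number of times shows that $e_d\to0$, which proves the claim.

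## 5 Conclusion

For additive models with many weak inputs, a contractive input network, Gaussian innovations, and uniformly distributed lags, we have found the sample size at which almost all lags become recoverable. It is determined by the spectra of the individual links. The blocked network search with quantized blocks attains it, so that not knowing the links costs nothing to first order.

The results allow a vanishing fraction of wrong lags, and the search takes exponential time. Whether a polynomial-time method reaches the same threshold, and whether the formula holds for noncontractive input networks, remain open.
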